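# What Consistent Learning Rules Can Rule Out

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, D83

Keywords: learning, games, universal consistency, regret, approachability

**Abstract:** We determine which outcomes of a game can be excluded by the worst-case guarantees of universally consistent (no-regret) learning rules. In generic games, the frequency distributions that no such guarantee excludes are exactly the *acyclic* correlated equilibria, those in which no player's strict incentive constraints form a cycle. With two actions, cautious fictitious play gives the strongest possible guarantee. With three or more essential actions there is no strongest guarantee. Acyclic equilibria need not be Nash, even when the Nash equilibrium is unique. We also solve the problem for guarantees about the time path of the frequencies. What then survives in generic two-player games is exactly Nash play with shrinking supports. With three players, non-Nash play still survives.

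## 1. Introduction

There is a way of predicting the long-run outcome of learning in a game that does not require solving any dynamics. One finds a property of the empirical distribution of play that a player's rule guarantees whatever the opponents do, and then intersects these properties over the players. Fudenberg and Levine (1995) did this for universal consistency, the property, going back to Hannan (1957), of asymptotically earning at least as much as the best fixed action. They obtained the marginal best-response distributions, now usually called coarse correlated equilibria. With a stronger guarantee, Foster and Vohra (1997) and Hart and Mas-Colell (2000) obtained the correlated equilibria. This paper asks where such strengthening must stop.

For convex guarantees the answer is known. Arunachaleswaran, Collina and Schneider (2024) study the convex closure of the distributions that an opponent can induce against a given rule. For generic payoffs and any no-regret rule, they show that it contains every distribution satisfying the player's correlated equilibrium constraints. Convex guarantees therefore stop at correlated equilibrium.

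However, Fudenberg and Levine had noticed a guarantee that is not convex. Cautious fictitious play earns *exactly* the payoff of the best fixed action, and this excludes even some public randomizations over Nash equilibria. Anagnostides and Zheng (2026) have recently studied the complexity of computing equilibria with this exactness property. Once non-convex guarantees are admitted, it is conceivable that they exclude everything but Nash equilibrium. The theory of approachability (Blackwell (1956), Spinat (2002)) gives a test for whether a given set can be guaranteed, but does not identify what the sets passing the test have in common. The impossibility theorem of Hart and Mas-Colell (2003) concerns smooth dynamics, and does not decide the question either.

Our main result is a complete answer. Say that action $a$ *beats* action $b$ if, on the occasions when the player used $a$, it did strictly better than $b$ would have done. For generic payoffs, a distribution survives every guarantee of every universally consistent rule if and only if it is a correlated equilibrium in which no player's relation "beats" has a cycle. Every universally consistent rule can be led to each such distribution. Every other distribution is excluded by one of two explicit rules: cautious fictitious play, and a corrected version of it.

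In games with two actions per player, it follows that Fudenberg and Levine's exact marginal best-response prediction cannot be improved. With more actions, acyclicity is stronger than exactness and correlated equilibrium combined. In two-player games it is so strong that every surviving distribution contains a Nash equilibrium among its conditional distributions, although it need not be a mixture of Nash equilibria.

We also characterize what survives guarantees about the whole time path of the frequencies. In generic two-player games it is exactly the paths that move through a sequence of Nash equilibria with shrinking supports. With three players this fails.

These results concern what can be deduced from guarantees. They do not say that a given profile of rules visits every surviving outcome, or that one profile excludes all the others.

## 2. The Model

An agent repeatedly chooses an action from a finite set $A$, with $m=|A|\ge 2$, and observes an outcome in a finite set $Y$. Utility is $u(a,y)$, normalized to lie in $[0,1]$ and extended linearly to distributions. A *behavior rule* $\sigma$ maps histories to $\Delta(A)$, and an *environment* $\rho$ maps histories to $\Delta(Y)$. Given the history, $a_t$ and $y_t$ are drawn independently. We identify actions and outcomes with point masses, and write $\otimes$ for the product of distributions. An action is *essential* if it is the unique best response to some $\gamma\in\Delta(Y)$.

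For a nonnegative array $\nu$ on $A\times Y$, define

$$R_\nu(a,b)=\sum_y \nu(a,y)\,[u(b,y)-u(a,y)],\qquad \operatorname{reg}(\nu)=\max_b\sum_a R_\nu(a,b).$$

A distribution $\mu$ has the marginal best-response property if $\operatorname{reg}(\mu)\le 0$. It is *exact* if $\operatorname{reg}(\mu)=0$. The correlated equilibrium constraints are $R_\mu\le0$.

We consider two summaries of a history of length $T$. The *record* $\mu_T\in\Delta(A\times Y)$ is the empirical distribution of the pairs $(a_t,y_t)$. The *course* retains their coarse timing:

$$M_T(\tau)=\frac1T\sum_{t\le \tau T}a_t\otimes y_t ,\qquad \tau=0,\tfrac1T,\dots,1,$$

with linear interpolation. Thus $M_T(1)=\mu_T$.

In general a course is a coordinatewise nondecreasing map $M:[0,1]\to\mathbb R_+^{A\times Y}$ such that $M(\tau)$ has total mass $\tau$. We use the $\ell_1$ distance for distributions, and its supremum over $\tau$ for courses. Courses are 1-Lipschitz, so they form a compact space.

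**Definition 2.1:** A rule *guarantees* a closed set $C$ of distributions if, for every $\delta>0$,

$$\lim_{T\to\infty}\ \sup_\rho\ \Pr[\operatorname{dist}(\mu_T,C)>\delta]=0 .$$

Guarantees of closed sets of courses are defined in the same way. A rule is *universally consistent* if it guarantees $\{\mu:\operatorname{reg}(\mu)\le0\}$.

Following Fudenberg and Levine, a rule is *$\varepsilon$-universally consistent* if $\sup_\rho\Pr[\operatorname{reg}(\mu_T)>\varepsilon]\le\varepsilon$ for all large $T$. A universally consistent rule has this property for every $\varepsilon>0$.

**Definition 2.2:** A distribution, or a course, is *unavoidable* if it belongs to every closed set that is guaranteed by some universally consistent rule.

No smoothness, stationarity or computability is required of the rules. We will characterize unavoidability by the next two conditions.

**Definition 2.3:** Under $\mu$, action $a$ *beats* $b$ if $R_\mu(a,b)<0$. The distribution $\mu$ is *acyclic* if $R_\mu\le0$ and the relation "beats" has no cycle.

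An unused action beats nothing. So $\mu$ is acyclic exactly when the actions it uses can be listed as $b_1,\dots,b_k$ in such a way that

$$b_l\text{ is a best response to }\mu(\cdot\mid b_j)\text{ whenever } l\ge j. \tag{2.1}$$

In particular $b_k$ is a best response to every conditional distribution, so acyclic distributions are exact.

For a course $M$, let $\tau_b$ be the time at which action $b$ is abandoned, that is, the least $\tau$ with $M(\tau)(b,\cdot)=M(1)(b,\cdot)$.

**Definition 2.4:** A course $M$ is *narrowing* if, for all $a$ and $b$, the function $\tau\mapsto R_{M(\tau)}(a,b)$ is nonincreasing and vanishes on $[0,\tau_b]$.

In words, over every interval each action used is a best response to the outcomes it meets, and an action that has once been beaten is never used again.

**Proposition 2.1:** A distribution is acyclic if and only if it is the endpoint $M(1)$ of a narrowing course.

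*Proof:* Suppose $\mu$ satisfies (2.1). The course that plays $b_j\otimes\mu(\cdot\mid b_j)$ for a duration $\mu(b_j)$, for $j=1,\dots,k$ in turn, is narrowing and ends at $\mu$.

Conversely, let $M$ be narrowing. Then $R_{M(1)}\le 0$. If $\tau_a\le\tau_b$, then $R_{M(1)}(a,b)=R_{M(\tau_b)}(a,b)=0$. So $a$ beats $b$ only if $\tau_a>\tau_b$, and there is no cycle. ❑

## 3. Unavoidable Outcomes

Our main result holds for every utility function.

**Proposition 3.1:**

(a) A distribution is unavoidable if and only if it is acyclic and uses only essential actions.

(b) A course is unavoidable if and only if it is narrowing and uses only essential actions.

We begin with sufficiency. A no-regret rule can be made to play a chosen best response by tilting the environment slightly in its favor, as in Deng, Schneider and Sivan (2019). The difficulty in doing this repeatedly is that the agent may accumulate a surplus, and later use it to ignore the environment. Along a narrowing course the surplus comes only from earlier tilts, so it can be overwhelmed by a larger one.

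**Lemma 3.2:** Let $M$ be a narrowing course that uses only essential actions, and let $\delta>0$. There are $\varepsilon>0$ and environments $\rho_T$ such that every $\varepsilon$-universally consistent rule, facing $\rho_T$, has

$$\Pr[\operatorname{dist}(M_T,M)\le\delta]\ge1-\delta\quad\text{for all large }T.$$

*Proof:* Divide $[0,1]$ into $n\ge4/\delta$ equal intervals. For each interval $I$ and each action $a$ used during $I$, form a *phase* $(I,a)$. Its duration is the mass that $M$ gives to $a$ during $I$, and its outcome distribution is the corresponding conditional distribution. Order the phases by interval, and within an interval by increasing $\tau_a$. Playing the phases in turn gives a course $M'$ that agrees with $M$ at the ends of the intervals. Hence $\operatorname{dist}(M',M)\le2/n\le\delta/2$.

Write $b_j$ and $\gamma_j$, $j=1,\dots,k$, for the actions and outcome distributions of the phases. We claim that

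$$b_l\text{ is a best response to }\gamma_j\text{ whenever } l\ge j. \tag{3.1}$$

Let phase $j$ be $(I,a)$, and let $b=b_l$. Since $R_{M(\tau)}(a,\cdot)$ is nonincreasing, $a$ is a best response to $\gamma_j$. So it suffices to show that $R_{M(\tau)}(a,b)$ vanishes on $I$. If phase $l$ belongs to a later interval, then $I\subset[0,\tau_b]$. If it belongs to $I$, then $\tau_a\le\tau_b$. The function then vanishes up to $\tau_a$ and is constant afterwards. This proves (3.1).

Since the $b_j$ are essential, there are $\beta_j\in\Delta(Y)$ and $c>0$ with $u(b_j,\beta_j)\ge u(a,\beta_j)+c$ for all $a\ne b_j$. For a small $\theta\in(0,1)$ put

$$\theta_j=\theta^{\,k+1-j},\qquad \tilde\gamma_j=(1-\theta_j)\gamma_j+\theta_j\beta_j,\qquad \varepsilon=\theta^{\,k+1}.$$

The environment $\rho_T$ divides the $T$ periods among the phases in proportion to their durations. During phase $j$ it draws outcomes independently from $\tilde\gamma_j$.

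Let phase $j$ end at date $T_j$, and let $n_jT$ be the number of its periods in which $a_t\ne b_j$. Consider

$$\sum_{t\le T_j}[u(b_j,y_t)-u(a_t,y_t)].$$

For large $T$ this sum is at most $\varepsilon T$ with probability at least $1-\varepsilon$. Replacing each $y_t$ by its distribution changes the sum by a martingale with bounded increments, hence by $o(T)$ in probability.

After this replacement, (3.1) shows that each term from an earlier phase $i$ is at least $-\theta_i\ge-\theta\theta_j$. Each term from phase $j$ is zero if $a_t=b_j$, and at least $c\theta_j$ otherwise. Therefore

$$c\theta_jn_j-\theta\theta_j\le\varepsilon+o(1).$$

Since $\varepsilon\le\theta\theta_j$, we have $n_j\le3\theta/c$ for all $j$, with probability at least $1-k\varepsilon-o(1)$.

On this event, replacing the agent's actions by the $b_j$ moves the course by at most $6k\theta/c$. Replacing the outcomes by their distributions then moves it by $o(1)$ in probability, by Doob's inequality. Removing the tilts moves it by at most $2\theta$. The result is $M'$, up to rounding. Taking $\theta$ small completes the proof. ❑

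For necessity we use two rules. Let $g_t(b)=u(b,y_t)$. *Exponential fictitious play* draws its action from

$$x_t(b)\ \propto\ \exp\Big(t^{-1/2}\sum_{s<t}g_s(b)\Big).$$

This is Fudenberg and Levine's cautious rule, with the intensity growing like $\sqrt t$.

*Corrected fictitious play* draws a recommendation $a$ from $x_t$, and replaces it by $b\ne a$ with probability $q_t(a,b)$. The array $q_t$ lies in the cube $Q$ of arrays with entries in $[0,1/m]$. It starts at $q_1=0$ and is updated by

$$d_t(a,b)=x_t(a)\,[g_t(b)-g_t(a)],\qquad q_{t+1}=\Pi_Q\big(q_t+t^{-1/2}(d_t-2q_t)\big),$$

where $\Pi_Q$ is Euclidean projection. This is Zinkevich's (2003) gradient method applied to the objective $\langle q,d_t\rangle-\|q\|_2^2$. The resulting mixed action $z_t$ satisfies

$$z_t\cdot g_t=x_t\cdot g_t+\langle q_t,d_t\rangle .$$

Define

$$D_s(b)=\sum_{t\le s}\sum_a d_t(a,b)=\sum_{t\le s}[g_t(b)-x_t\cdot g_t],\qquad W=\sum_{t\le T}\langle q_t,d_t\rangle .$$

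Thus $D_s$ measures the regret of the recommendations, and $W$ is the total gain from correcting them.

**Lemma 3.3:** Run these recursions on any vectors $g_1,\dots,g_T\in[0,B]^A$, where $B\ge1$. There is a constant $c_m$, depending only on $m$, such that with $e_T=c_mB^2\sqrt T$,

$$\big|\max_bD_s(b)\big|\le e_T\qquad(s\le T), \tag{3.2}$$

$$x_{s+1}(b)\le\exp\big((D_s(b)+e_T)/\sqrt T\big)\qquad(s<T), \tag{3.3}$$

and, for all $0\le s\le s'\le T$, all $a\ne b$ and all $\theta\in[0,1/m]$,

$$W+e_T\ \ge\ \sum_{t\le T}\|q_t\|_2^2+\theta\sum_{s<t\le s'}d_t(a,b)-\theta^2T. \tag{3.4}$$

*Proof:* In Appendix A. ❑

Any sequence $(x_t,q_t,y_t)_{t\le T}$ determines $z_t$, $d_t$, $D_s$ and $W$ as above. Its *expected course* is obtained by using $z_t$ in place of $a_t$ in the definition of $M_T$.

**Lemma 3.4:** Consider sequences $(x_t,q_t,y_t)_{t\le T}$, with horizons $T\to\infty$, that satisfy (3.2)–(3.4) with $e_T=o(T)$. Suppose their expected courses converge to $M$. Then $\operatorname{reg}(M(1))\le0$, and if equality holds then $M$ is narrowing.

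*Proof:* The endpoint of the expected course has regret $(\max_bD_T(b)-W)/T$. By (3.2),

$$\operatorname{reg}(M(1))=-\lim W/T .$$

This is nonpositive, by (3.4) with $\theta=0$.

Suppose it is zero. The same inequality gives $T^{-1}\sum_t\|q_t\|_2^2\to0$. Since $\|z_t-x_t\|_1\le2\sqrt m\,\|q_t\|_2$, the Cauchy–Schwarz inequality shows that the courses formed from the $x_t$ also converge to $M$. Consequently, uniformly in $\tau$,

$$\frac1T\sum_{t\le\tau T}d_t(a,b)\ \longrightarrow\ R_{M(\tau)}(a,b).$$

Divide (3.4) by $T$ and pass to the limit. For $\tau\le\tau'$ we get

$$\theta\,\big[R_{M(\tau')}(a,b)-R_{M(\tau)}(a,b)\big]\le\theta^2 .$$

Dividing by $\theta$ and letting $\theta\downarrow0$ shows that each $R_{M(\tau)}(a,b)$ is nonincreasing, and hence nonpositive.

Now suppose $R_{M(\tau)}(a,b)=-c<0$. Then $\sum_{a'}R_{M(\tau')}(a',b)\le-c$ for every $\tau'\ge\tau$. So $D_s(b)\le-cT+o(T)$ uniformly over $s\ge\tau T$. By (3.3), $x_{s+1}(b)\to0$ uniformly over these dates, which means that $\tau_b\le\tau$. Hence $R_{M(\tau)}(a,b)=0$ for $\tau<\tau_b$. By continuity and $M(0)=0$, it vanishes at $\tau_b$ as well. ❑

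*Proof of Proposition 3.1:* By Lemma 3.2, a narrowing course that uses only essential actions is at distance zero from every set of courses guaranteed by a universally consistent rule. Likewise, its endpoint is at distance zero from every such set of distributions. With Proposition 2.1, this proves sufficiency in both parts.

For necessity, note that the terms $(a_t-z_t)\otimes y_t$ are bounded martingale differences. By Doob's inequality, the distance between the actual and expected courses tends to zero in probability, uniformly over environments. The same holds for exponential fictitious play, where $z_t=x_t$.

By (3.2), exponential fictitious play therefore guarantees exactness. So every unavoidable distribution is exact, and every unavoidable course has an exact endpoint.

Next let $\mathcal L$ be the set of limits of expected courses of corrected fictitious play, along all sequences of horizons tending to infinity and all outcome sequences. This set is closed. By compactness, the rule guarantees $\mathcal L$, and also the set of endpoints of $\mathcal L$. By Lemma 3.4, the rule is universally consistent, and every member of $\mathcal L$ with an exact endpoint is narrowing. Hence unavoidable courses are narrowing. By Proposition 2.1, unavoidable distributions are acyclic.

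Finally, if $a$ is not essential, then $\max_{b\ne a}u(b,\gamma)=\max_bu(b,\gamma)$ for every $\gamma$. Exponential fictitious play on $A\setminus\{a\}$ is then universally consistent and never uses $a$. ❑

The two rules have opposite roles in the proof. Exponential fictitious play never earns a surplus over the best fixed action. The correction turns any lasting mistake of that rule into a surplus, in the spirit of the "calibeating" of Foster and Hart (2023). The quadratic penalty ensures that a correction that earns nothing also leaves the record unchanged. So the two rules can share a record only if there was nothing to correct. Anagnostides, Farina, Panageas and Sandholm (2022) found a related alternative between surplus and equilibrium for optimistic rules in self-play.

## 4. Cautious Fictitious Play

Let $K$ be the closed set of unavoidable distributions. A rule that guarantees $K$ meets every guarantee about records that any universally consistent rule meets. By compactness, the converse also holds. We now determine when such a strongest rule exists.

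**Proposition 4.1:** Suppose no two actions have the same payoff vector.

(a) If there are at most two essential actions, exponential fictitious play on the essential actions guarantees $K$.

(b) If there are three or more, no rule guarantees $K$.

*Proof:* The best response is unique on a dense set of beliefs. By continuity, every belief has an essential best response.

(a) The case of one essential action is immediate. If there are two, $a$ and $b$, the rule uses only these and guarantees $\max\{R_\mu(a,b),R_\mu(b,a)\}=0$. Each action used is then a best response to its conditional distribution, and $a$ and $b$ do not both beat each other. So $\mu\in K$.

(b) The best-response regions of the essential actions are full-dimensional polytopes that tile $\Delta(Y)$. The graph joining tiles with a common facet is connected, so it contains a path $a,b,c$ of distinct actions. Taking generic points of the two facets, we obtain beliefs $\gamma$ and $\gamma'$ such that:

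- $a$ and $b$ are best responses to $\gamma$, and $c$ is not;
- $b$ and $c$ are best responses to $\gamma'$, and $a$ is not.

The distribution $p=\frac12(a\otimes\gamma+b\otimes\gamma')$ is acyclic. Choose a belief $\beta$ to which $c$ is the unique best response, with $u(a,\beta)\ne u(b,\beta)$.

Use Lemma 3.2 to lead a universally consistent rule close to $p$ during the first $(1-\lambda)T$ periods, and then draw outcomes independently from $\beta$. With probability close to one, the record ends as close as we wish to the compact set of distributions

$$\mu=(1-\lambda)p+\lambda\,x\otimes\beta,\qquad x\in\Delta(A).$$

Any rule guaranteeing $K$ is universally consistent, so it suffices to show that this set misses $K$.

Fix $\lambda>0$ so small that $a$ beats $c$ and $b$ beats $a$ under every such $\mu$. Suppose one of them is acyclic. We have $R_p(a',c)=0$ for $a'\ne a$, so $R_\mu(a',c)\le0$ forces $x(a')=0$ for $a'\notin\{a,c\}$. If $x(c)>0$, then $c$ beats $a$, which gives a cycle. So $x(a)=1$. Then $R_\mu(a,b)=\lambda[u(b,\beta)-u(a,\beta)]$ is nonzero. A positive value violates $R_\mu\le0$, and a negative value gives a cycle. ❑

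## 5. Learning in Games

Now let $N$ agents play a finite game, with $Y_i=\times_{j\ne i}A_j$. Suppose each player $i$ uses a universally consistent rule that guarantees a closed set $C_i$ of distributions over profiles. By compactness, the record approaches $\bigcap_iC_i$ in probability. We call such an intersection a *prediction*. The rules may be tailored to the whole game.

Call the game *regular* if every action that is a best response to some belief is essential. This holds for generic payoffs. An *acyclic equilibrium* is a distribution over profiles that is acyclic for every player.

**Proposition 5.1:** In a regular game, the intersection of all predictions is the set of acyclic equilibria. This set is already the intersection of two predictions, one for exponential fictitious play and one for corrected fictitious play. If each player has two actions, it is the set of exact marginal best-response distributions.

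*Proof:* Apply Proposition 3.1 and its proof to each player. An action used by an acyclic distribution is a best response to some belief, and so is essential. With two actions, $\operatorname{reg}(\mu)=\max\{R_\mu(a,b),R_\mu(b,a)\}$, so exactness and acyclicity coincide. ❑

Every Nash equilibrium is acyclic, and every acyclic equilibrium is an exact correlated equilibrium. Neither inclusion reverses. In the examples we drop the normalization of payoffs.

For the second inclusion, take the $3\times3$ coordination game with identity payoff matrices. Mix equally the uniform distributions on $\{1,3\}^2$ and $\{2,3\}^2$. This correlated equilibrium is exact, since action 3 is always a best response. But actions 1 and 2 beat each other.

For the first inclusion we use a game with a unique equilibrium, following von Schemde and von Stengel (2008). There are rows $k$ and columns $k$ and $k'$, for $k\in\{1,2,3\}$ taken modulo 3. Row $k$ earns 10 against columns $k$ and $k'$, and 0 otherwise. Against the mixed row $x$, column $k$ earns $10x_k$ and column $k'$ earns $5x_k+11x_{k+1}-10x_{k+2}$.

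In a Nash equilibrium, row $k$ can be used only if column $k$ or $k'$ is used. If $x$ lacks full support, then $x_{k+1}>0=x_{k+2}$ for some $k$. Column $k'$ is then strictly better than both $k+1$ and $(k+1)'$, a contradiction. So all rows are used.

If column $k'$ is a best response, then $x_{k+2}<\max_jx_j$. Column $k+2$ is then not a best response, so $(k+2)'$ must be. Repeating this, all primed columns would be best responses. That is impossible, since they average 2 while the unprimed columns average $10/3$. Hence the unique equilibrium is uniform on the unprimed actions, and pays $10/3$ to each player.

Now consider the following distribution on the unprimed actions:

$$\frac1{12}\begin{pmatrix}4&1&1\\1&1&1\\1&1&1\end{pmatrix}.$$

For each player, action 1 is the unique best response to its conditional distribution, while actions 2 and 3 face the equilibrium belief. The distribution is therefore acyclic, and by symmetry all the actions it uses are essential. It pays 5 to each player, and it belongs to every prediction.

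Nevertheless, with two players there is a close connection to Nash equilibrium. Recall that a two-player game is *nondegenerate* if no mixed action has more pure best responses than the size of its support. This too holds generically.

**Proposition 5.2:** Consider a two-player game.

(a) Every acyclic equilibrium $\mu$ uses a row $a$ and a column $b$ such that $(\mu(\cdot\mid b),\mu(\cdot\mid a))$ is a Nash equilibrium. If the game is nondegenerate, this equilibrium uses exactly the rows and columns that $\mu$ uses.

(b) Suppose the game is regular and nondegenerate. A course is unavoidable for both players if and only if it plays finitely many Nash equilibria on consecutive intervals, with the support of each contained in the support of its predecessor.

*Proof:* (a) Let $S_1$ and $S_2$ be the sets of rows and columns used. Take $a$ and $b$ to be first in the orders (2.1). Then $y=\mu(\cdot\mid a)$ is supported in $S_2$ and has all of $S_1$ as best responses. The symmetric statement holds for $x=\mu(\cdot\mid b)$, so $(x,y)$ is an equilibrium. Nondegeneracy gives

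$$|S_1|\le|\operatorname{supp}y|\le|S_2|\le|\operatorname{supp}x|\le|S_1| ,$$

so equality holds throughout.

(b) A course of the stated form is narrowing for both players. By regularity and Proposition 3.1, it is unavoidable.

Conversely, let $M$ be narrowing for both players, and let $S_i(\tau)=\{b\in A_i:\tau_b>\tau\}$. At almost every $\tau$, the derivative $\nu$ of $M$ exists and is a distribution on $S_1(\tau)\times S_2(\tau)$. It satisfies $R_\nu\le0$ for each player $i$, with $R_\nu(a,b)=0$ for $b\in S_i(\tau)$.

So the conditional distribution given any row used by $\nu$ is supported in $S_2(\tau)$ and has all of $S_1(\tau)$ as best responses. The same holds with the players reversed. As in (a), $|S_1(\tau)|=|S_2(\tau)|$, and these conditional distributions have full support on the respective sets.

At most one $y$ supported in $S_2(\tau)$ has all of $S_1(\tau)$ as best responses. If there were two, we could move along the line through them until a coordinate vanished or another row became a best response. Either event contradicts nondegeneracy. The same argument applies to $x$.

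Hence $\nu$ is a product distribution, is a Nash equilibrium, and is determined by its supports $S_1(\tau)$ and $S_2(\tau)$. These sets shrink as $\tau$ increases, and change finitely often. ❑

In particular, in a generic two-player game the constant course $M(\tau)=\tau\mu$ is unavoidable for both players exactly when $\mu$ is a Nash equilibrium. This explains the example above. Either player can be led to the displayed record, but the two players must be led there along different courses.

With three players even timing is not enough. Consider a variant of Jordan's (1993) game, with actions $a_i\in\{-1,1\}$ and payoffs

$$u_1=a_1a_2(2+a_3),\qquad u_2=a_2a_3(2+a_1),\qquad u_3=-a_3a_1(2+a_2).$$

Under independent play, player 1 wants to match the sign of player 2's mean, player 2 wants to match that of player 3, and player 3 wants to oppose that of player 1. The unique Nash equilibrium is therefore uniform.

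Let $\mu$ give probability $10/28$, $1/28$, $4/28$ or $3/28$ to each profile with zero, one, two or three positive actions, respectively. Conditional on $a_1=1$, the expectation of $a_2(2+a_3)$ is proportional to $9+4-12-1=0$. Conditional on $a_1=-1$, it is proportional to $12+1-3-10=0$. By symmetry $R_\mu=0$ for every player. So the constant course $\tau\mu$ is unavoidable for all three, although each plays $+1$ with frequency $3/7$.

Finally, one might hope to deduce Nash equilibrium from guarantees about records by giving up universal consistency. This fails if each player's guarantee depends only on that player's own payoffs.

**Proposition 5.3:** In $2\times2$ games, assign to each player $i$ and payoff function $u_i$ a closed set of distributions $C_i(u_i)$ that is guaranteed by some rule, universally consistent or not. Then in some game $C_1(u_1)\cap C_2(u_2)$ contains a distribution that is not a Nash equilibrium.

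*Proof:* In Appendix B. ❑

## 6. Incomplete Observation

Suppose now that the agent observes only the action taken and the utility received. Fewer rules are available, so more outcomes might become unavoidable. In fact none do.

**Proposition 6.1:** Proposition 3.1 remains true when rules may depend only on the agent's past actions and utilities.

*Proof:* Lemma 3.2 applies to all rules, so only necessity needs proof. We use inverse probability weights, as Fudenberg and Levine proposed. Draw $a_t$ from

$$p_t(b)=(1-t^{-1/8})z_t(b)+t^{-1/8}/m,$$

and run the recursions for $x_t$ and $q_t$ on the estimates

$$\hat g_t(b)=\mathbf 1\{a_t=b\}\,u(a_t,y_t)/p_t(b).$$

For $t\le T$ these lie in $[0,mT^{1/8}]$. By Lemma 3.3, inequalities (3.2)–(3.4) hold for the estimated quantities with error $O(T^{3/4})$.

Given the past and $y_t$, the mean of $\hat g_t$ is $g_t$, while $x_t$ and $q_t$ are determined by the past. So the estimation errors in $D_s$, in $W$ and in the partial sums of $d_t$ are martingales with increments $O(T^{1/8})$. By Doob's inequality, their maxima are $O(T^{5/8})$ in probability.

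Thus the true quantities satisfy (3.2)–(3.4) with $e_T=T^{7/8}$, with probability tending to one uniformly over environments. Also $p_t-z_t\to0$, so exploration does not affect limiting courses. The proof of Proposition 3.1 now applies, with $\mathcal L$ the set of limits of expected courses of sequences satisfying these inequalities. For exponential fictitious play, set $q_t=0$ and use only (3.2). ❑

## 7. Appendix A: Proof of Lemma 3.3

The two-sided bound (3.2) is a quantitative form of Fudenberg and Levine's exactness; see also Guzmán, Mehta and Mortazavi (2021). We include the short argument.

Let $G_t=\sum_{s\le t}g_s$, let $H$ denote entropy, and put

$$\Phi_t(G)=\max_{x\in\Delta(A)}\{x\cdot G+\sqrt t\,H(x)\}.$$

Then $\Phi_0(G)=\max_bG(b)$, and for $t\ge1$ we have $\Phi_t(G)=\sqrt t\,\log\sum_b\exp(G(b)/\sqrt t)$. The gradient of $\Phi_t$ at $G_{t-1}$ is $x_t$. Its second derivative in the direction $g_t$ is a variance of $g_t$ divided by $\sqrt t$. Hence

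$$0\le\Phi_t(G_t)-\Phi_t(G_{t-1})-x_t\cdot g_t\le\frac{B^2}{2\sqrt t}.$$

Also $0\le\Phi_t-\Phi_{t-1}\le(\sqrt t-\sqrt{t-1})\log m$. Summing gives

$$0\le\Phi_s(G_s)-\sum_{t\le s}x_t\cdot g_t\le(B^2+\log m)\sqrt s .$$

Since $0\le\Phi_s-\Phi_0\le\sqrt s\log m$, this proves (3.2).

Next,

$$x_{s+1}(b)\le\exp\Big(\frac{D_s(b)-\max_{b'}D_s(b')}{\sqrt{s+1}}\Big).$$

The numerator is nonpositive, so we may replace $\sqrt{s+1}$ by $\sqrt T$. Then (3.2) gives (3.3).

For (3.4), let $f_t(q)=\langle q,d_t\rangle-\|q\|_2^2$, and let $v_t=d_t-2q_t$ be its gradient at $q_t$. The cube $Q$ has diameter at most 1, and $\|v_t\|_2^2\le2mB^2+8$. Since $f_t$ is concave and projection does not increase distances to points of $Q$, every $q\in Q$ satisfies

$$f_t(q)-f_t(q_t)\le\langle v_t,q-q_t\rangle\le\frac{\sqrt t}{2}\big(\|q_t-q\|_2^2-\|q_{t+1}-q\|_2^2\big)+\frac{\|v_t\|_2^2}{2\sqrt t}.$$

Summing by parts over any interval of dates in $[1,T]$ bounds the total by $(2mB^2+9)\sqrt T$.

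On $(s,s']$, apply this bound to the array $q$ whose only nonzero entry is $q(a,b)=\theta$. On the two remaining intervals, apply it to $q=0$. Adding the three bounds gives

$$W-\sum_t\|q_t\|_2^2\ \ge\ \theta\sum_{s<t\le s'}d_t(a,b)-\theta^2(s'-s)-3(2mB^2+9)\sqrt T ,$$

which implies (3.4). ❑

## 8. Appendix B: Proof of Proposition 5.3

For a given rule, let $\Gamma$ be the set of distributions $p$ such that $\limsup_T\sup_\rho\Pr[\mu_T\in O]>0$ for every neighborhood $O$ of $p$. By compactness, $\Gamma$ is the smallest closed set the rule guarantees. We may assume that each $C_i(u_i)$ has this form.

Fix $J>1$ and $\delta>0$. The record moves by at most $2/t$ in period $t$. Applying the guarantee at a finite grid of dates shows that, with probability tending to one uniformly over environments, all the records $\mu_t$ with $T\le t\le JT$ are within $\delta$ of $\Gamma$. Now let $\delta\to0$ and $J\to\infty$, with $T$ growing fast enough. Any Hausdorff limit of such chains of records is a continuum, that is, a compact connected set, contained in $\Gamma$.

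Call the rows $U,D$ and the columns $L,R$. We apply this observation twice to the row player.

*(i) $\Gamma$ contains a continuum of product distributions joining the edge where $L$ is played to the edge where $R$ is played.* Let the environment play $R$ with probability 0 until date $T$, and with probability $\log(t/T)/\log J$ at dates $t\in[T,JT]$. At each of these dates, the average absolute difference between the current probability and the past probabilities is at most $1/\log J$. By Doob's inequality, the record stays within $O(1/\log J)+o(1)$ of the product of its row marginal and the current mixed column. Passing to the limit gives (i).

*(ii) Let $p\in\Gamma$ lie strictly between $UL$ and $UR$. Then $\Gamma$ contains a continuum in the triangle $\{\mu(DL)=0\}$ that joins $p$ to the edge $[UR,DR]$, and on which $\mu(UR)\ge c\,\mu(UL)$ for some $c>0$.* At arbitrarily large dates $T$, some environment brings the record within $\delta$ of $p$ with probability bounded away from zero. Let it play $R$ from then on. The counts of $UL$ and $DL$ stay fixed, and the count of $UR$ cannot fall. Passing to the limit gives (ii).

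Suppose now that every intersection $C_1(u_1)\cap C_2(u_2)$ consists of Nash equilibria. Each intersection is nonempty, because the two rules can play each other. Every pure profile, and every completely mixed product distribution, is the unique equilibrium of some game. It therefore belongs to $C_2(u_2)$ for some $u_2$. Consequently, whenever such a point lies in $C_1(u_1)$, the row player is best responding there according to $u_1$.

Let $u_1$ make $U$ strictly dominant. In the square of product distributions, the continuum in (i) must avoid the interior and the corners $DL$ and $DR$. So it contains the whole edge where $U$ is played. By symmetry, each point of the edges where $L$ or $R$ is played belongs to some $C_2(u_2)$. So, for every $u_1$, the row player also best responds at the points of $C_1(u_1)$ on those two edges.

Now take the game in which both players earn 1 at $UL$ and $DR$, and 0 otherwise. The row player's continuum in (i) meets the edge where $L$ is played only at $UL$, and has no completely mixed point near $UL$. So it contains a point $p$ strictly between $UL$ and $UR$. The continuum in (ii) then joins $p$ to $DR$, which is the only best-response point of the edge $[UR,DR]$.

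Symmetrically, $C_2(u_2)$ contains a continuum in the same triangle that joins a point $p'$, strictly between $UR$ and $DR$, to $UL$. On it, $\mu(UR)\ge c'\mu(DR)$ for some $c'>0$.

The points $UL,p,p',DR$ occur in this order around the triangle, so the two continua meet. At a common point $\mu(DL)=0$, and the two inequalities force $\mu(UR)>0$. No Nash equilibrium of this game has both properties, a contradiction. ❑
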